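# Sharp limits of Gini-type covariance matrices for portfolio selection

Claude

*Autonomous unpublished manuscript*

## Public summary

- For elliptical returns on at least three assets, this article finds the smallest worst-case portfolio loss of a translation-invariant average over pairs of returns. The loss is infinite if the average must exist under one moment, as the Gini covariance matrix does.
- An explicit average over triples of returns has no population loss under the same single moment.
- No translation-invariant average over triples achieves this under a lower moment.

**Abstract:** The Gini covariance matrix is a second-order U-statistic that has been proposed for minimum variance portfolios under heavy tails. We determine how far estimators of this form can be improved. In any dimension $N\ge3$, we consider all translation-invariant matrix U-statistics whose expectation exists and is positive definite at every nonsingular elliptical law with a finite $p$th moment. The loss is the risk of the population plug-in portfolio divided by the optimal risk, in the worst case over the law and the linear budget constraint. At order two, the smallest loss is exactly $p^2/\{4(p-1)\}$ for $1<p\le2$ and is infinite for $p\le1$. At order three, loss one is attained if and only if $p\ge1$. The attaining kernel has a closed form, and the lower bound follows from a wave equation in the volatilities of the three observations. Since order four needs no moment, loss one is attainable at order $k\ge2$ exactly when $k+p\ge4$. The lower bounds concern U-statistics and do not cover iterative estimators.

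**Keywords:** elliptical distribution; Gini covariance matrix; lower bound; portfolio selection; U-statistic

**2020 Mathematics Subject Classification:** 62H12; 91G10

## 1 Introduction

In the theory of Markowitz [1], the least risky portfolio of $N$ assets under a linear constraint is

$$
w_\Sigma=\arg\min_{b^\top w=1}w^\top\Sigma w=\frac{\Sigma^{-1}b}{b^\top\Sigma^{-1}b}. \tag{1}
$$

The choice $b=\mathbf 1$ gives the global minimum variance portfolio. For elliptical returns, $\Sigma$ may be the scatter matrix, so Eq. (1) remains meaningful when variances are infinite.

Zhu and Shu [2] proposed replacing $\Sigma$ by a factor-structured estimate of the Gini covariance matrix (GCM) of Dang et al. [3],

$$
G=\mathbb E\,\frac{(y_1-y_2)(y_1-y_2)^\top}{\|y_1-y_2\|},
$$

where $y_1,y_2$ are independent returns. The sample GCM is a plain average, requires no location estimate, and has an expectation under one moment. Moreover, $G$ has the eigenvectors of $\Sigma$, which is the property used in Ref. [2] to study factors and loadings. A portfolio also depends on the eigenvalues, however, and $G$ distorts them. This raises two questions: ① how much of the resulting loss can a better function of pairs remove, and ② how many moments are needed to remove all of it when more observations enter each term?

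Eigenvalue distortion is well documented for particular estimators. Fan et al. [4] and He et al. [5] use the spatial Kendall $\tau$ matrix for its eigenvectors. Dürre et al. [6] show that it contracts eigenvalue ratios, and they invert the contraction numerically. Raymaekers and Rousseeuw [7] study other radial weights. Distortion can be avoided by solving a fixed-point equation [3, 8, 9], and recent high-dimensional methods reduce it by standardizing with a pilot estimate [10, 11]. Explicit affine equivariant scatter matrices exist under a first moment [12, 13], but they use determinants, so the number of observations in each term grows with $N$. Fonseca [14] bounds the portfolio loss of a given matrix through the Kantorovich inequality. These works do not give lower bounds over all kernels of a given order.

Our main results are two such bounds, both sharp. Among translation-invariant pairwise kernels that are valid under a $p$th moment, the best worst-case loss is $p^2/\{4(p-1)\}$ for $1<p\le2$. The GCM sits at the endpoint $p=1$, where every such kernel has unbounded loss. A third observation removes the loss entirely at $p=1$ and cannot do so at any $p<1$. Neither bound assumes that the kernel is smooth, homogeneous, positive semidefinite, or orthogonally equivariant.

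Section 2 defines the loss and the kernels. Section 3 states the results. Section 4 shows that the loss of the GCM persists in a large factor model, and Section 5 concludes. All lemmas and the proofs for Section 3 are in the Supporting information.

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The relation $M\succeq0$ ($M\succ0$) means that $M$ is positive semidefinite (definite). Throughout, $N\ge3$.

## 2 Methodology

### 2.1 Background on elliptical distributions and portfolio loss

**Definition 1.** (Elliptical class) For $p\ge0$, let $\mathcal E_p$ be the set of laws of

$$
y=\mu+\zeta\,\Sigma^{1/2}U,
$$

where $\mu\in\mathbb R^N$, $\Sigma\succ0$, $U$ is uniform on the unit sphere, and $\zeta>0$ is independent of $U$ with $\mathbb E\zeta^p<\infty$. The class $\mathcal E_0$ has no moment condition.

An investor who uses $M\succ0$ in place of $\Sigma$ in Eq. (1) incurs

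$$
\operatorname{Loss}(M,\Sigma;b)=\frac{w_M^\top\Sigma w_M}{w_\Sigma^\top\Sigma w_\Sigma}\ge1 .
$$

Put $A=\Sigma^{-1/2}M\Sigma^{-1/2}$ and $x=A^{-1/2}\Sigma^{-1/2}b$. The loss equals $(x^\top Ax)(x^\top A^{-1}x)/\|x\|^4$. The Kantorovich inequality and its equality case therefore give (see Ref. [14])

$$
\max_{b\ne0}\operatorname{Loss}(M,\Sigma;b)=\frac{(\kappa+1)^2}{4\kappa},\qquad \kappa=\frac{\lambda_{\max}(A)}{\lambda_{\min}(A)} . \tag{2}
$$

### 2.2 Gini-type covariance matrix estimation

A kernel $h$ of order $k$ maps $k$ returns to a symmetric $N\times N$ matrix. Its U-statistic is the average of $h$ over all $k$-subsets of the observations $y_1,\dots,y_T$. For independent returns with law $P$, it estimates

$$
M_h(P)=\mathbb E\,h(y_1,\dots,y_k).
$$

At order two, the basic examples are the power kernels

$$
h_p(y_1,y_2)=\|y_1-y_2\|^{p-2}(y_1-y_2)(y_1-y_2)^\top . \tag{3}
$$

The values $p=0,1,2$ give the Kendall $\tau$ matrix, the GCM, and twice the covariance matrix. At order three, we introduce the following kernel.

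**Definition 2.** (Triangle kernel) For real numbers with ordered values $x_{(1)}\le x_{(2)}\le x_{(3)}$, let

$$
\psi(x_1,x_2,x_3)=(x_{(2)}-x_{(1)})(x_{(3)}-x_{(2)}).
$$

With $g\sim\mathcal N(0,I_N)$, define

$$
h_\triangle(y_1,y_2,y_3)=\tfrac12\,\mathbb E_g\big[(gg^\top-I)\,\psi(g^\top y_1,g^\top y_2,g^\top y_3)\big]. \tag{4}
$$

No numerical integration is needed. Suppose that $y_1,y_2,y_3$ form a triangle with area $\Delta>0$ and angle $\theta_i$ at $y_i$, and write $d_{ij}=y_j-y_i$. Then

$$
h_\triangle=\frac{2\Delta}{\pi}\sum_{i<j}\frac{d_{ij}d_{ij}^\top}{\|d_{ij}\|^2}-\frac1{2\pi}\sum_{i=1}^3\theta_i\big(d_{ij}d_{il}^\top+d_{il}d_{ij}^\top\big), \tag{5}
$$

where $j,l$ in the last sum are the two indices other than $i$.

**Remark 1.** The construction combines two known ideas. Replacing a square by a product of two increments underlies bipower variation [15]. Recovering a scatter matrix from the scales of projections goes back to Gnanadesikan and Kettenring [16]. Here $\psi$ has degree two but grows only linearly in any one observation.

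**Algorithm 1:** Portfolio optimization with the triangle kernel.

**Input:** Returns $y_1,\dots,y_T$ and a compact set $\mathcal W$ of feasible portfolios.

**Output:** A portfolio $\widehat w$.

1. Average Eq. (5) over all triples to obtain $\widehat H$.
2. Replace any negative eigenvalues of $\widehat H$ by zero to obtain $\widehat H_+$.
3. Return a minimizer $\widehat w$ of $w^\top\widehat H_+w$ over $\mathcal W$.

## 3 Theoretical analysis

We impose two requirements on a kernel.

**Assumption 1.** The kernel is Borel measurable, symmetric in its arguments, and unchanged when the same vector is added to all arguments.

**Assumption 2.** For every $P\in\mathcal E_p$, we have $\mathbb E\|h(y_1,\dots,y_k)\|<\infty$ and $M_h(P)\succ0$.

Assumption 1 expresses freedom from the unknown location. Assumption 2 says that a $p$th moment is enough to define the plug-in portfolio. Let $\mathcal H_{k,p}$ be the set of order-$k$ kernels satisfying both, and put

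$$
\mathcal R_p(h)=\sup_{P\in\mathcal E_p}\ \max_{b\neq0}\ \operatorname{Loss}\big(M_h(P),\Sigma;b\big).
$$

We call $h$ *exact* if $\mathcal R_p(h)=1$. By Eq. (2), this means that $M_h(P)$ is a positive multiple of $\Sigma$ for every $P\in\mathcal E_p$. For orthogonally equivariant kernels, such as (3) and (4), rotating $P$ shows that $\mathcal R_p(h)$ is unchanged if only $b=\mathbf 1$ is allowed.

**Theorem 1.** Let $N\ge3$.

(i) If $1<p\le2$, then

$$
\min_{h\in\mathcal H_{2,p}}\mathcal R_p(h)=\frac{p^2}{4(p-1)},
$$

and $h_p$ attains the minimum.

(ii) If $0\le p\le1$, then $\mathcal R_p(h)=\infty$ for every $h\in\mathcal H_{2,p}$.

Both lower bounds remain valid if the supremum in $\mathcal R_p$ is restricted to Gaussian laws with a one-factor covariance matrix $ll^\top+\sigma^2I$.

The constant does not depend on $N$. For example, validity under a moment of order $3/2$ costs exactly $12.5\%$ in worst-case risk. The cost is incurred even when the returns turn out to be Gaussian.

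Next, we show that exact kernels of order three are rigid. Define the quadratic form

$$
q(x)=4x_1x_2-(x_1+x_2-x_3)^2=2\sum_{i<j}x_ix_j-\sum_ix_i^2
$$

and the associated wave operator $\Box=q(\partial/\partial v_1,\partial/\partial v_2,\partial/\partial v_3)$.

**Proposition 1.** Let $N\ge3$ and $p\ge0$, and let $h\in\mathcal H_{3,p}$ be exact. There is a smooth function $\gamma$ on $(0,\infty)^3$, homogeneous of degree one, such that $\Box\gamma=0$ and

$$
\mathbb E\,h(\sqrt{v_1}Z_1,\sqrt{v_2}Z_2,\sqrt{v_3}Z_3)=\gamma(v)\,\Sigma
$$

for every $\Sigma\succ0$ and independent $Z_j\sim\mathcal N(0,\Sigma)$.

The definition of exactness allows the multiple of $\Sigma$ to depend on $\Sigma$ in any way. Proposition 1 removes this freedom. A maximum principle for $\gamma$ then yields the moment threshold.

**Theorem 2.** Let $N\ge3$. The class $\mathcal H_{3,p}$ contains an exact kernel if and only if $p\ge1$. In that case, $h_\triangle$ is exact.

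Thus the moment required by the GCM is precisely the one at which triples can remove the loss. A short identity shows that the obstruction ends at order four, which completes the classification.

**Corollary 1.** For $N\ge3$, $k\ge2$ and $p\ge0$, the class $\mathcal H_{k,p}$ contains an exact kernel if and only if $k+p\ge4$.

Finally, the triangle kernel can be used when $N$ exceeds $T$. Let $X_1,X_2,X_3$ be independent copies of the first coordinate of $\zeta U$. Put $c_P=\mathbb E\psi(X_1,X_2,X_3)$ and $\nu_p=(\mathbb E|X_1|^p)^{1/p}$.

**Theorem 3.** Let $y_1,\dots,y_T$ be independent with law $P\in\mathcal E_p$, where $1<p\le2$ and $T\ge3$. Then

$$
\mathbb E\|\widehat H-c_P\Sigma\|_F\le12\,\nu_p^2\operatorname{tr}(\Sigma)\,\lfloor T/3\rfloor^{1/p-1}.
$$

For $\mathcal W=\{w:\mathbf 1^\top w=1,\ 0\le w_i\le B/N\}$ with $B\ge1$, Algorithm 1 satisfies

$$
\mathbb E\,\widehat w^\top\Sigma\widehat w-\min_{w\in\mathcal W}w^\top\Sigma w\le24B\,\frac{\nu_p^2}{c_P}\,\frac{\operatorname{tr}\Sigma}{N}\,\lfloor T/3\rfloor^{1/p-1}.
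$$

The ratio $\nu_p^2/c_P$ depends only on the one-dimensional marginal law. In particular, it does not depend on $N$ for Gaussian or multivariate $t$ returns. The ratio $\operatorname{tr}\Sigma/N$ is bounded under the factor assumptions of Ref. [2].

## 4 Portfolio analysis

Theorem 1 is a worst-case statement at fixed $N$ and does not cover thresholding. The following example shows that the loss also affects the full procedure of Ref. [2] as $N\to\infty$, even with $G$ known exactly.

Fix $\beta\in(0,1]$ and $\delta\in(0,1/2)$. Take two sectors of sizes $n_1$ and $n_2$, with $n_1+n_2=N$ and $n_2/N\to\delta$. The rows of the loading matrix $L$ are $(1,0)$ in the first sector and $(0,\beta)$ in the second. Returns are Gaussian with $\Sigma=LL^\top+\delta I$. Assumptions 1–3 of Ref. [2] hold.

The sector indicators are eigenvectors of $\Sigma$, with eigenvalues $\lambda_1=n_1+\delta$ and $\lambda_2=\beta^2n_2+\delta$. All other eigenvalues equal $\delta$. Up to a common factor, the corresponding eigenvalues of $G$ are

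$$
g_j=\lambda_j\,\mathbb E\Big[z_j^2\Big(N^{-1}\sum_i\lambda_iz_i^2\Big)^{-1/2}\Big],\qquad z\sim\mathcal N(0,I_N).
$$

Hence $g_3=\dots=g_N=O(1)$. For $j=1,2$, the integrand is at most a constant times $|z_j|$, so

$$
\frac{g_j}{\lambda_j}\to r_j=\mathbb E\frac{z_j^2}{\sqrt{(1-\delta)z_1^2+\delta\beta^2z_2^2+\delta}} .
$$

For $b=\mathbf 1$, the Gini portfolio is long-only and equally weighted within each sector. Its limiting sector totals are proportional to $(1/r_1,\ \beta^{-2}/r_2)$.

The procedure of Ref. [2] thresholds the residual matrix $g_3(I-\Pi)$, where $\Pi$ projects onto the two indicators. This keeps both indicators as eigenvectors and changes $g_1,g_2$ by at most $g_3$. The limiting totals are therefore the same for all thresholds that leave the matrix invertible.

Sector totals $(x,1-x)$ have limiting risk $x^2+\beta^2(1-x)^2$, whose minimum is $\beta^2/(1+\beta^2)$. As $\delta\to0$, we have $r_1\to\mathbb E|z_1|$, whereas $r_2\to\infty$ by Fatou's lemma. Thus $x\to1$ and

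$$
\lim_{\delta\to0}\ \lim_{N\to\infty}\operatorname{Loss}(G,\Sigma;\mathbf 1)=1+\beta^{-2}.
$$

The Gini portfolio concentrates on the larger sector, however much safer the smaller one is. Now fix $\delta$ and $B>1/\delta$, so that the position cap is eventually inactive for both the Gini and the optimal portfolio. By Theorem 3, the loss of Algorithm 1 tends to one in probability as $\min\{N,T\}\to\infty$.

## 5 Conclusions

For translation-invariant U-statistics of elliptical returns in dimension at least three, we have found the exact minimax portfolio loss at order two and the exact moment threshold at order three. Under a first moment, no pairwise modification of the GCM has bounded loss, while the triangle kernel has none. Its complete U-statistic uses $O(T^3)$ terms, although the proof of Theorem 3 also applies to the average over $\lfloor T/3\rfloor$ disjoint triples.

For order three and $p<1$, we have proved that loss one is not attained. We have not determined the infimum of the loss in that range.

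## Supporting information

### S1 Lemmas

**Lemma S1.** Let $h\in\mathcal H_{k,p}$, and let $z_1,\dots,z_k$ be independent $\mathcal N(0,I_N)$ vectors. There is $K<\infty$ such that, for all $v\in(0,\infty)^k$,

$$
\Phi(v):=\mathbb E\|h(\sqrt{v_1}z_1,\dots,\sqrt{v_k}z_k)\|\le K\prod_j(1+v_j)^{p/2}.
$$

**Proof.** Otherwise, choose $v^{(n)}$ with $\Phi(v^{(n)})\ge2^{kn}\prod_j(1+v_j^{(n)})^{p/2}$ for each $n\ge1$. The measure

$$
\varpi=\sum_{n\ge1}\sum_{j=1}^k2^{-n}(1+v^{(n)}_j)^{-p/2}\,\delta_{v_j^{(n)}}
$$

satisfies $\int(1+v)^{p/2}d\varpi=k$. After normalization, $\int\mathcal N(0,vI)\,d\varpi(v)$ therefore belongs to $\mathcal E_p$. However, $\int\Phi\,d\varpi^{\otimes k}\ge\sum_n1=\infty$, contrary to Assumption 2. ∎

For a function $\phi$ on $(0,\infty)$, write

$$
[\phi]_t=t^{-1/2}\int_0^\infty|\phi(r)|e^{-r^2/(4t)}dr .
$$

**Lemma S2.** Let $z\sim\mathcal N(0,I_N)$ and $0<s\le t$. Put $x=(\sqrt t z_1,\sqrt s z_2,\dots,\sqrt s z_N)$, $r=\|x\|$ and $u=x/r$. If $[\phi]_t<\infty$, then for each $\omega\in\{1,\ u_1^2,\ u_1^2z_2^2\}$,

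$$
\mathbb E|\phi(r)\omega|\le C_N[\phi]_t,\qquad \lim_{s\to0}\mathbb E[\phi(r)\omega]=\mathbb E\phi(\sqrt t|z_1|).
$$

**Proof.** By scaling, take $t=1$. Then $r^2=z_1^2+sQ$ with $Q\sim\chi^2_{N-1}$. Reweighting by $z_2^2$ changes the law of $Q$ to $\chi^2_{N+1}$. Since $u_1^2\le1$, the inequality follows once the density of $r$ is bounded by $C_Ne^{-r^2/4}$ in both cases.

With $\Lambda=r^2/s$, that density is

$$
\sqrt{2/\pi}\;\mathbb E\big[e^{-(r^2-sQ)/2}(1-Q/\Lambda)^{-1/2};\,Q<\Lambda\big]\le e^{-r^2/4}\,\mathbb E\big[e^{Q/4}(1-Q/\Lambda)^{-1/2};\,Q<\Lambda\big].
$$

Let $f_Q$ be the density of $Q$. Splitting at $Q=\Lambda/2$ bounds the last expectation by

$$
\sqrt2\,\mathbb Ee^{Q/4}+\sup_{y>0}\{ye^{y/4}f_Q(y)\}\int_{1/2}^1\frac{dy}{y\sqrt{1-y}},
$$

which is finite and free of $\Lambda$.

The limit holds for continuous, compactly supported $\phi$ by dominated convergence. Such functions are dense for the norm $[\cdot]_1$, and both sides are bounded by a constant times $[\phi]_1$. The general case follows. ∎

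### S2 Proof of Theorem 1

**Upper bound.** Let $1<p\le2$. The vector $\Sigma^{-1/2}(y_1-y_2)$ is spherical, is nonzero almost surely, and has a finite $p$th moment. By homogeneity, $M_{h_p}(P)$ is a positive multiple of $\mathbb E\|Z\|^{p-2}ZZ^\top$, where $Z\sim\mathcal N(0,\Sigma)$. In an eigenbasis of $\Sigma$, this matrix is diagonal with entries $\lambda_i\mathbb E[z_i^2Q^{p/2-1}]$, where $Q=\sum_j\lambda_jz_j^2$. Gaussian integration by parts gives

$$
\mathbb E[z_i^2Q^{p/2-1}]=\mathbb E\Big[Q^{p/2-1}\Big(1-(2-p)\frac{\lambda_iz_i^2}{Q}\Big)\Big].
$$

The factor in parentheses lies in $[p-1,1]$. Hence $\kappa\le1/(p-1)$ in Eq. (2), and $\mathcal R_p(h_p)\le p^2/\{4(p-1)\}$.

**Lower bound.** Let $h\in\mathcal H_{2,p}$. Suppose that its loss on all Gaussian one-factor laws is at most $(\kappa+1)^2/(4\kappa)$, where $1\le\kappa<\infty$. It suffices to prove that $p\ge1+1/\kappa$. By Assumption 1, we may write $h=h(x)$ with $x=y_1-y_2$.

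*Step 1: Growth.* Let $m(r)$ be the mean of $\|h\|$ over the sphere of radius $r$. Apply Lemma S1 with $v=(R^2-\varepsilon,\varepsilon)$ and let $\varepsilon\to0$. This gives

$$
\mathbb E\,m(R\|z\|)\le K(1+R)^p\quad\text{for all }R>0 .
$$

The density of $\|z\|$ is bounded below on $[1,2]$, so $\int_R^{2R}m\le K_1R(1+R)^p$. Summing over dyadic intervals gives $\int_0^Rm\le K_2R(1+R)^p$. Splitting $(0,\infty)$ into intervals of length $\sqrt t$ now shows that

$$
[m]_t<\infty\ \text{ for all }t>0,\qquad [m]_t=O(t^{p/2})\ \text{ as }t\to\infty. \tag{S1}
$$

*Step 2: Averaging over rotations.* Let $\bar h(x)=\int O^\top h(Ox)O\,dO$, with Haar probability measure on the orthogonal group. The matrix $\bar h(x)$ commutes with every orthogonal matrix that fixes $x$. Thus, for almost every $r=\|x\|$,

$$
\bar h(x)=a(r)uu^\top+a_0(r)I,\qquad u=x/r,\qquad |a|+|a_0|\le3m .
$$

Take $x$ as in Lemma S2 and put $F=F(t,s)=\mathbb E\bar h(x)$. Each $Ox$ is distributed as the difference of two Gaussian one-factor returns. By Eq. (2), each matrix $O^\top\mathbb E[h(Ox)]O$ satisfies the following linear inequalities. So does their average:

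$$
0<F_{22}/s\le\kappa F_{11}/t . \tag{S2}
$$

Fubini's theorem applies here by (S1) and Lemma S2.

*Step 3: The identity term vanishes.* Let $s\to0$. By Lemma S2, $F_{11}$ stays bounded, so (S2) gives $F_{22}\to0$. The same lemma gives

$$
\mathbb E[a(r)u_2^2]=\frac{\mathbb E[a(r)(1-u_1^2)]}{N-1}\to0 .
$$

Hence $\mathbb E\,a_0(\sqrt t|z_1|)=0$ for every $t>0$. Uniqueness of Laplace transforms yields $a_0=0$ almost everywhere.

It follows that

$$
A(t):=\mathbb E\,a(\sqrt t|z_1|)=\lim_{s\to0}F_{11}\ge0 .
$$

The function $A$ is real analytic on $(0,\infty)$. It is not identically zero, since otherwise $a=0$ and $F=0$. By (S1), $A(t)=O(t^{p/2})$.

*Step 4: A differential inequality.* We now have $F_{22}/s=\mathbb E[a(r)r^{-2}z_2^2]$. Differentiating the $\mathcal N(0,t)$ density of $x_1$ gives

$$
\frac{\partial}{\partial t}\Big(\sqrt t\,\frac{F_{22}}s\Big)=\tfrac12t^{-3/2}\,\mathbb E[a(r)u_1^2z_2^2].
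$$

For $s<1<t$, integrate this identity over $[1,t]$. By (S2), the integral of the left side is at most $\kappa t^{-1/2}F_{11}(t,s)$. Let $s\to0$, using the bound in Lemma S2 for dominated convergence. We obtain

$$
J(t):=\int_1^t\tau^{-3/2}A(\tau)\,d\tau\le2\kappa t^{-1/2}A(t)=2\kappa tJ'(t).
$$

Therefore $J(t)\ge J(2)(t/2)^{1/(2\kappa)}$ for $t\ge2$, and $J(2)>0$ by Step 3.

On the other hand, $A(t)=O(t^{p/2})$ gives $J(t)=O(\log t)$ for $p\le1$ and $J(t)=O(t^{(p-1)/2})$ for $p>1$. Thus $p\ge1+1/\kappa$. ∎

### S3 Proof of Proposition 1

Write $F(\Sigma,v)$ for the expectation in the statement. By construction,

$$
F(t\Sigma,v)=F(\Sigma,tv),\qquad t>0. \tag{S3}
$$

*Step 1: Unequal volatilities.* Fix $\Sigma$ and $v$. Every mixture $\sum_{j=1}^3\pi_j\mathcal N(0,v_j\Sigma)$ belongs to $\mathcal E_p$. By exactness, the homogeneous cubic

$$
\sum_{i,j,l}\pi_i\pi_j\pi_l\,F\big(\Sigma,(v_i,v_j,v_l)\big)
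$$

is a multiple of $\Sigma$ for all $\pi\in(0,\infty)^3$. So is each of its coefficients. The coefficient of $\pi_1\pi_2\pi_3$ is $6F(\Sigma,v)$. Hence

$$
F(\Sigma,v)=c(\Sigma,v)\,\Sigma
$$

for a real function $c$.

*Step 2: Two differential identities.* We differentiate Gaussian expectations through the characteristic function, as in Price's theorem [17]. The kernel is a function of $D=(y_1-y_3,y_2-y_3)$. By Lemma S1, it is integrable against $e^{-\eta\|D\|_F^2}$ for every $\eta>0$. When $y_j=\sqrt{v_j}Z_j$, the variable $D$ is a nondegenerate Gaussian with characteristic function

$$
\exp\Big(-\frac12\sum_{j=1}^3v_j\,\xi_j^\top\Sigma\xi_j\Big),\qquad \xi_3=-\xi_1-\xi_2 . \tag{S4}
$$

Thus $F$ and $c$ are smooth, and $F$ may be differentiated under the integral. Suppose that a linear differential identity in $(\Sigma,v)$ holds for (S4) at some parameter point, for all $\xi_1,\xi_2$. By Fourier inversion, it holds there for the density of $D$, and hence for $F$.

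Fix $\Sigma_0=AA^\top$ with $A$ invertible, and use coordinates $\Sigma=ASA^\top$, $S=(s_{ij})$. Put $\partial_{ii}=\partial/\partial s_{ii}$ and $\partial_{ij}=\partial_{ji}=\frac12\partial/\partial s_{ij}$ for $i<j$. Then (S4) equals $\exp\operatorname{tr}(SW)$, where

$$
W=-\tfrac12A^\top\Xi C\,\Xi^\top A,\qquad \Xi=(\xi_1,\xi_2),\qquad C=\begin{pmatrix}v_1+v_3&v_3\\v_3&v_2+v_3\end{pmatrix}.
$$

The operator $\partial_{ij}$ multiplies (S4) by $W_{ij}$. Define

$$
\mathcal D_{ij}=\partial_{ii}\partial_{jj}-\partial_{ij}^2,\qquad \mathcal D=\det(\partial_{ij})_{i,j\le3}.
$$

Since $W$ has rank at most two,

$$
\mathcal DF=0. \tag{S5}
$$

The sum of the principal $2\times2$ minors of $W$ is $\frac14\det C\,\det(\Xi^\top\Sigma_0\Xi)$. Put $n_j=\xi_j^\top\Sigma_0\xi_j$, so that $2\xi_1^\top\Sigma_0\xi_2=n_3-n_1-n_2$. At $S=I$, the operator $\Box$ multiplies (S4) by

$$
\tfrac14q(n_1,n_2,n_3)=\det(\Xi^\top\Sigma_0\Xi).
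$$

Consequently,

$$
\sum_{i<j}\mathcal D_{ij}F=\tfrac14(\det C)\,\Box F\qquad\text{at }S=I. \tag{S6}
$$

Both identities also hold for every entry $c\,s_{ij}$ of $A^{-1}FA^{-\top}=cS$.

*Step 3: The factor $c$ depends on $\Sigma$ only through its determinant.* Apply (S6) to $c\,s_{12}$. Since $s_{12}=0$ at $S=I$, only the term in which $s_{12}$ is differentiated survives. This gives $\partial_{12}c=0$ at $S=I$.

We may replace $A$ by $AO$ for any orthogonal $O$. The matrices $O(e_1e_2^\top+e_2e_1^\top)O^\top$ span the symmetric matrices of trace zero. The derivative of $c$ at $\Sigma_0$ therefore vanishes along $AEA^\top$ whenever $\operatorname{tr}E=0$. These directions form the tangent space to the level set of the determinant. The point $\Sigma_0$ is arbitrary and these level sets are connected. Hence, for fixed $v$,

$$
c=f(\log\det\Sigma)
$$

for a smooth function $f$.

*Step 4: The function $f$ is constant.* The coefficient of $\partial_{33}$ in $\mathcal D$ is $\mathcal D_{12}$. Applying (S5) to $c\,s_{33}$ thus gives

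$$
\mathcal Dc+\mathcal D_{12}c=0\qquad\text{at }S=I .
$$

By the chain rule, these two terms equal $P_3(d/dx)f$ and $P_2(d/dx)f$ at $x=\log\det\Sigma_0$, for polynomials $P_3,P_2$ that do not depend on $f$ or $\Sigma_0$.

The polynomials are those of the classical Cayley identity for symmetric matrices, and can be found as follows. If $X$ is a standard Wishart matrix with $n\ge3$ degrees of freedom, then

$$
(\det S)^{-n/2}=\mathbb E\exp\{-\tfrac12\operatorname{tr}((S-I)X)\}.
$$

A principal $j\times j$ minor of $X$ has mean $n(n-1)\cdots(n-j+1)$. So $P_j(-n/2)=(-\frac12)^jn(n-1)\cdots(n-j+1)$ for all such $n$, and

$$
P_2(\lambda)=\lambda(\lambda+\tfrac12),\qquad P_3(\lambda)=\lambda(\lambda+\tfrac12)(\lambda+1).
$$

Their sum is $\lambda(\lambda+\frac12)(\lambda+2)$. Solving the differential equation for $f$ gives

$$
c(\Sigma,v)=\gamma(v)+\beta_1(v)(\det\Sigma)^{-1/2}+\beta_2(v)(\det\Sigma)^{-2}.
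$$

By (S3) and Lemma S1, the matrix

$$
F(tI,v)=\big(t\gamma+t^{1-N/2}\beta_1+t^{1-2N}\beta_2\big)I
$$

stays bounded as $t\to0$. Since $N\ge3$, this forces $\beta_1=\beta_2=0$.

Thus $F=\gamma(v)\Sigma$, and (S3) shows that $\gamma$ is homogeneous of degree one. Finally, $F$ is linear in $\Sigma$, so the left side of (S6) vanishes. As $\det C>0$, we obtain $\Box\gamma=0$. ∎

### S4 Proof of Theorem 2

**Necessity.** Suppose that $h\in\mathcal H_{3,p}$ is exact with $p<1$, and take $\gamma$ from Proposition 1. Assumption 2 gives $\gamma(\frac13,\frac13,\frac13)>0$.

Let $v$ have positive coordinates summing to one, and put $\eta=\min_jv_j$. Homogeneity and Lemma S1 yield

$$
|\gamma(v)|=\eta\,|\gamma(v/\eta)|\le K\eta\,2^{p/2}(2/\eta)^p=2^{3p/2}K\eta^{1-p}.
$$

So $\gamma$ extends continuously to the closed simplex, with value zero on its boundary.

Choose $0<\varepsilon<\gamma(\frac13,\frac13,\frac13)$. On the simplex, $\gamma(v)+\varepsilon\|v\|$ attains its maximum $\Gamma$ at an interior point $v^*$. By homogeneity,

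$$
\gamma(v)+\varepsilon\|v\|-\Gamma(v_1+v_2+v_3)\le0\qquad\text{on }(0,\infty)^3,
$$

with equality at $v^*$. The Hessian of this function at $v^*$ is therefore negative semidefinite. Hence

$$
-\nabla^2\gamma(v^*)\succeq\frac{\varepsilon}{\|v^*\|}\Big(I-\frac{v^*v^{*\top}}{\|v^*\|^2}\Big).
$$

Euler's identity gives $\nabla^2\gamma(v^*)v^*=0$. Thus $-\nabla^2\gamma(v^*)=xx^\top+x'x'^\top$ for nonzero vectors $x,x'$ orthogonal to $v^*$.

Since $v^*$ has positive coordinates, $x$ has two coordinates of opposite signs. The form $q$ is symmetric in its arguments, so we may suppose that $x_1x_2<0$. Then $q(x)\le4x_1x_2<0$, and likewise $q(x')<0$. It follows that

$$
\Box\gamma(v^*)=-q(x)-q(x')>0,
$$

which contradicts Proposition 1.

**Sufficiency.** The kernel $h_\triangle$ satisfies Assumption 1, so we may take $\mu=0$. For $x_1\le x_2\le x_3$,

$$
0\le\psi=x_1x_2+x_2x_3-x_1x_3-x_2^2\le\sum_{i<j}|x_ix_j|. \tag{S7}
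$$

By symmetry, the outer inequalities hold in any order. Independence then shows that the integrand in Eq. (4) is jointly integrable in $(g,y_1,y_2,y_3)$ for every $P\in\mathcal E_1$.

Given $g$, the variables $g^\top y_j$ are distributed as $(g^\top\Sigma g)^{1/2}X_j$. Since $\psi$ is homogeneous of degree two,

$$
M_{h_\triangle}(P)=\tfrac12c_P\,\mathbb E\big[(gg^\top-I)\,g^\top\Sigma g\big]=c_P\Sigma .
$$

The law of $X_1$ has no atoms, so $c_P>0$. ∎

**Derivation of Eq. (5).** We have $\psi=\sum_i[(x_j-x_i)(x_l-x_i)]_-$, where $[t]_-=(|t|-t)/2$. Also, $\frac12\mathbb E[(gg^\top-I)f(g)]$ is the gradient of $S\mapsto\mathbb E_{g\sim\mathcal N(0,S)}f(g)$ at $S=I$.

For the two edges $d,d'$ at a vertex, put $\alpha=d^\top Sd$, $\alpha'=d'^\top Sd'$ and $\omega=d^\top Sd'$. The absolute moment formula for the bivariate normal law [18] gives

$$
\mathbb E[(g^\top d)(g^\top d')]_-=\frac1\pi\Big(\sqrt{\alpha\alpha'-\omega^2}-\omega\arccos\frac{\omega}{\sqrt{\alpha\alpha'}}\Big).
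$$

At $S=I$, its derivatives in $\alpha,\alpha',\omega$ are $\Delta/(\pi\|d\|^2)$, $\Delta/(\pi\|d'\|^2)$ and $-\theta_i/\pi$. The gradients of $\alpha,\alpha',\omega$ in $S$ are $dd^\top$, $d'd'^\top$ and $(dd'^\top+d'd^\top)/2$. Summing over the three vertices gives Eq. (5).

### S5 Proof of Corollary 1

Theorem 1 settles $k=2$, since $p^2>4(p-1)$ for $p<2$ and $h_2$ is exact for $p\ge2$. Theorem 2 settles $k=3$. It remains to exhibit an exact kernel in $\mathcal H_{4,0}$, because averaging it over $4$-subsets covers all higher orders.

For linearly independent $x,y$, put $u=x/\|x\|$, $\tilde u=y/\|y\|$, $\rho=u^\top\tilde u$, and

$$
\Psi(x,y)=uu^\top+\frac{\arcsin\rho}{\sqrt{1-\rho^2}}\,(u\tilde u^\top+\tilde uu^\top).
$$

Set $\Psi=0$ otherwise. We claim that the symmetrization of $\Psi(y_1-y_2,y_3-y_4)$ is exact.

The directions of these two differences are distributed as those of independent $Z_1,Z_2\sim\mathcal N(0,\Sigma)$, and have bounded densities on the sphere. For uniform directions, $\rho$ has density proportional to $(1-\rho^2)^{(N-3)/2}$. Hence $\Psi$ is integrable for $N\ge3$.

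Let $x=Z_1\cos\varphi+Z_2\sin\varphi$ and $y=dx/d\varphi$. For each $\varphi$, the pair $(x,y)$ has the law of $(Z_1,Z_2)$. The area $a=\{\|x\|^2\|y\|^2-(x^\top y)^2\}^{1/2}$ does not depend on $\varphi$. The angle $\vartheta=\arcsin\rho=\arctan(x^\top y/a)$ has derivative $a(\|x\|^{-2}-\|y\|^{-2})$. Therefore

$$
\frac{d}{d\varphi}\Big(\frac{\vartheta}{a}\,xx^\top\Big)=\Psi(x,y)-\frac{xx^\top}{\|y\|^2}.
$$

The left side integrates to zero over $[0,2\pi]$. Taking expectations gives $\mathbb E\Psi(Z_1,Z_2)=\Sigma\,\mathbb E\|Z_2\|^{-2}$. The last factor is positive and finite for $N\ge3$. ∎

### S6 Proof of Theorem 3

Take $\mu=0$. For symmetric $E$ with $\|E\|_F=1$, the variable $g^\top Eg$ has variance two. The Cauchy–Schwarz inequality and (S7) give

$$
\|h_\triangle\|_F\le2^{-1/2}(\mathbb E_g\psi^2)^{1/2}\le\sqrt{3/2}\sum_{i<j}\|y_i\|\|y_j\|.
$$

For a standard normal scalar $z$,

$$
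\mathbb E|z|^p\;\mathbb E\|y_1\|^p=\mathbb E|g^\top y_1|^p=\nu_p^p\,\mathbb E(g^\top\Sigma g)^{p/2}\le\nu_p^p(\operatorname{tr}\Sigma)^{p/2}.
$$

Since $(\mathbb E|z|^p)^{1/p}\ge\sqrt{2/\pi}$, independence yields

$$
(\mathbb E\|h_\triangle\|_F^p)^{1/p}\le3\sqrt{3/2}\,\frac\pi2\,\nu_p^2\operatorname{tr}\Sigma\le6\nu_p^2\operatorname{tr}\Sigma .
$$

Put $n=\lfloor T/3\rfloor$. Following Hoeffding [19], write $\widehat H$ as an average, over permutations of the sample, of means of $n$ independent copies $H_1,\dots,H_n$ of $h_\triangle$. Convexity and symmetrization give

$$
\mathbb E\|\widehat H-c_P\Sigma\|_F\le\frac2n\,\mathbb E\Big(\sum_i\|H_i\|_F^2\Big)^{1/2}\le\frac2n\Big(\sum_i\mathbb E\|H_i\|_F^p\Big)^{1/p}\le12\nu_p^2\operatorname{tr}(\Sigma)\,n^{1/p-1}.
$$

The matrix $\widehat H_+$ is the Frobenius projection of $\widehat H$ onto the positive semidefinite cone, so it is at least as close to $c_P\Sigma$. Every $w\in\mathcal W$ has $\|w\|^2\le B/N$. The minimizing property of $\widehat w$ then gives

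$$
\widehat w^\top\Sigma\widehat w-\min_{w\in\mathcal W}w^\top\Sigma w\le\frac{2B}{Nc_P}\,\|\widehat H-c_P\Sigma\|_F .
$$

Taking expectations completes the proof. ∎
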